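# The Limits of Clustering Redemption—Admissible $k$-Means Needs $n-2$ Clusters in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Kanade and Mallmann-Trenn [3] escaped Kleinberg's impossibility theorem by demanding consistency only when the number of clusters does not change. With that number chosen by the elbow method, they found that $k$-means meets the refined axioms on well-clusterable inputs but not on all inputs. We ask whether a better way of choosing the number of clusters could remove this restriction, and show that only degenerate ways can.

Consider any deterministic procedure on $n\ge5$ points that always returns at least two clusters and satisfies scale invariance and refined consistency. For $k$-median and $k$-means with centers among the data points, there is a metric on which the procedure either returns at least $n-2$ clusters or exceeds, by an absolute constant factor, the optimal cost for the number of clusters it chose. For Euclidean $k$-means with centroids, in dimension $n-1$, such a procedure can be always optimal only if it sometimes returns at least $n-1$ clusters. Both thresholds are exact. Without the triangle inequality, a procedure limited to $(n-2)/3$ clusters has no finite approximation ratio for $k$-median, $k$-means or $k$-center.

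## 1 Introduction

Kleinberg [6] proved that no clustering function is at once scale invariant, rich and consistent. Consistency says that the output must survive any transformation that shrinks distances inside its clusters and stretches distances between them. Such a transformation can create new clusters. Cohen-Addad, Kanade and Mallmann-Trenn [3] therefore proposed *refined consistency*: the output may change, provided that its number of clusters changes too.

They pick the number of clusters by the elbow method and then return an optimal clustering of that size. In this framework single linkage satisfies the refined axioms. For $k$-means and $k$-median they obtain the axioms on balanced inputs with strong center proximity [3, Theorem 3.4], and give a counterexample on general inputs [3, Theorem 4.1].

That counterexample concerns one rule for choosing $k$, and it leaves open that the rule is to blame. The refined axiom is generous. Whenever the optimal $k$-clustering is about to change, a procedure can move to another value of $k$ and owe nothing. A rule that inspects the whole input, and has almost $n$ values to choose from, might always find such an escape. The procedure could also settle for a nearly optimal clustering, or optimize a better-behaved surrogate cost. To rule out these options one must defeat all values of $k$ together.

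### 1.1 Our contributions

We allow any deterministic procedure that returns between $2$ and $K$ clusters. It may choose their number in any way, and its cost is compared only with the optimum *for the number it chose*. For $k$-median and $k$-means we determine exactly which caps $K$ make the refined axioms compatible with optimality.

1. **Centers among the data points.** If $K\le n-3$, no procedure satisfying scale invariance and refined consistency approximates metric $k$-median or $k$-means within $1+1/13000$ (Theorem 4.1). The constant is small, but it depends on neither $n$ nor $K$. For $k$-means the instances are Euclidean. If $K=n-2$, exact optimality is possible (Proposition 3.1).
2. **Centroids.** For the usual Euclidean $k$-means cost in unrestricted dimension, exact optimality is incompatible with these two axioms if $K\le n-2$ (Theorem 4.2), and compatible if $K=n-1$.
3. **General dissimilarities.** If $K\le(n-2)/3$ and the triangle inequality is not required, refined consistency alone excludes every finite approximation ratio for $k$-median, $k$-means and $k$-center. In the same range it excludes exact $k$-center on metrics (Theorem 4.3).

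Thus no change of selection rule extends the positive result of [3] to all inputs, unless the rule sometimes leaves all but at most four points as singletons.

**Technique.** We build nested partitions $\mathcal P_2,\mathcal P_3,\dots$ and an instance with one switch for each $k$. While switch $k$ is off, $\mathcal P_k$ is the only good $k$-clustering. Turning it on makes $\mathcal P_k$ bad and does not affect this property at any other level. Yet, up to scaling, every switch is a consistent transformation for all the partitions. An adversary then turns on whichever switch the procedure selects, until no value of $k$ is left.

Our theorems are worst-case statements about deterministic procedures. We do not know whether the second has a constant-factor version, or what the exact threshold is for $k$-center.

### 1.2 Related Work

The closest results are the counterexample of [3], which treats the elbow method, and Kleinberg's proof that center-based clustering is inconsistent for each fixed $k\ge2$ and large $n$ [6]. Both concern exact optima, and neither constrains a procedure that chooses $k$ in some other way.

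Positive results change other parts of the framework. Ben-David and Ackerman [1] axiomatize quality measures. Zadeh and Ben-David [12] fix $k$ and characterize single linkage; we use its consistency for fixed $k$ in Section 3. Strazzeri and Sánchez-García [11] restrict the transformations, and Kuroda et al. [8] return hierarchies. Kłopotek [7] lets $k$-means choose $k$ from a bounded range. His procedure targets widely separated data, is consistent under a restricted class of transformations, and returns a single cluster when it detects no separation. Bhattacharyya, Kannan and Kumar [2] show that the elbow method can badly misestimate $k$ and study alternatives, without reference to consistency.

We borrow two standard tools. The prices in Section 4.1 are a dual solution for the Lagrangian relaxation of $k$-median, as in Jain and Vazirani [5]. Section 4.2 uses the fact that adding a constant to all squared distances preserves the $k$-means optimum and can make an instance Euclidean (Roth et al. [9]).

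**Organization of the paper:** Section 2 gives the axioms and the adversary argument. Section 3 gives the matching procedures and Section 4 the lower bounds. The claims of Section 4.1 are proved in Appendix A.

**Preliminaries.** An input is a symmetric dissimilarity $d$ on $n$ points, positive on distinct points and zero on the diagonal. As in [3], a *procedure* $f$ maps each input to a partition with between $2$ and $n-1$ parts. It has *cap* $K$ if it never returns more than $K$ parts. For $1\le p<\infty$ let

$$\mathrm{cost}_p(\mathcal P)=\sum_{C\in\mathcal P}\min_{c\in C}\sum_{x\in C}d(x,c)^p,\qquad \mathrm{cost}_\infty(\mathcal P)=\max_{C\in\mathcal P}\min_{c\in C}\max_{x\in C}d(x,c).$$

The cases $p=1,2,\infty$ are $k$-median, $k$-means as defined in [3], and $k$-center. For Euclidean $d$, the *centroid cost* is the sum of squared distances to the cluster means. It equals $\sum_{C\in\mathcal P}|C|^{-1}\sum_{\{x,y\}\subseteq C}d(x,y)^2$.

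A partition is *$\rho$-approximate* if its cost is at most $\rho$ times the least cost of a partition with the same number of parts. A procedure is $\rho$-approximate if all its outputs are, and *optimal* if this holds with $\rho=1$.

## 2 An Axiomatic Obstruction

Fix a class of inputs: all dissimilarities, all metrics, or all Euclidean metrics on $n$ points. The axioms are required only within that class. We call $d'$ a *$\mathcal P$-consistent transformation* of $d$ if $d'\le d$ on pairs inside a part of $\mathcal P$ and $d'\ge d$ on all other pairs.

**Axiom 2.1** (Scale Invariance). *$f(\beta d)=f(d)$ for all $\beta>0$.*

**Axiom 2.2** (Richness up to $K$). *Every partition with between $2$ and $K$ parts is an output of $f$.*

**Axiom 2.3** (Refined Consistency). *If $d'$ is an $f(d)$-consistent transformation of $d$ and $|f(d')|=|f(d)|$, then $f(d')=f(d)$.*

Axiom 2.3 is the axiom of [3], stated without prescribing how $|f(d)|$ is chosen. A procedure with cap $K$ satisfying all three axioms is *admissible*. Our lower bounds never use richness.

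**Definition 2.4** (Trap). *Let $I=\{2,\dots,K\}$. A trap with gap $\rho$ consists of inputs $d_S$ for $S\subseteq I$ and partitions $\mathcal P_k$ with $k$ parts for $k\in I$, such that:*

- *(T1) if $k\notin S$, then $\mathcal P_k$ is the only $\rho$-approximate $k$-partition for $d_S$;*
- *(T2) if $k\in S$, then $\mathcal P_k$ is not $\rho$-approximate for $d_S$;*
- *(T3) if $S\subseteq S'$ and $k\in I$, then $d_{S'}$ is a $\mathcal P_k$-consistent transformation of a positive multiple of $d_S$.*

The multiple in (T3) may depend on $k$. The condition says that $d_{S'}/d_S$ is at least as large on each pair separated by $\mathcal P_k$ as on each pair that is not. This property is preserved under products, so it suffices to check it when $S'$ has one more element than $S$.

**Lemma 2.5.** *If the class contains a trap with gap $\rho$, then no $\rho$-approximate procedure with cap $K$ satisfies Axioms 2.1 and 2.3. If the multiple in (T3) is always $1$, none satisfies Axiom 2.3.*

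*Proof.* Suppose $f$ does. Put $S_0=\emptyset$, $k_t=|f(d_{S_t})|$ and $S_{t+1}=S_t\cup\{k_t\}$. Since $I$ is finite, some value $k$ occurs twice. Let $u<t$ be its first two occurrences.

As $k\notin S_u$, (T1) gives $f(d_{S_u})=\mathcal P_k$. Then (T3) and the axioms give $f(d_{S_t})=\mathcal P_k$. Since $k\in S_t$, this contradicts (T2). Scale invariance was used only to absorb the multiple in (T3). $\square$

## 3 Admissible Clustering Functions

**Proposition 3.1.** *Let $n\ge4$ and $K\in\{n-2,n-1\}$. On each of the three classes of inputs, there is an admissible procedure with cap $K$ that is optimal for $\mathrm{cost}_p$ for all $1\le p\le\infty$. If $K=n-1$, it is also optimal for the centroid cost on Euclidean inputs.*

*Proof.* Let $\mathrm{SL}_k(d)$ be the partition obtained by running Kruskal's algorithm until $k$ components remain, breaking ties by a fixed order on pairs. The chosen edges precede all pairs that join different final components. They still do after an $\mathrm{SL}_k(d)$-consistent transformation, so such a transformation leaves $\mathrm{SL}_k$ unchanged. Hence $f(d)=\mathrm{SL}_{\kappa(d)}(d)$ satisfies Axiom 2.3 for every rule $\kappa$.

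Suppose $d$ equals some $a$ inside the parts, and some $b>a$ between the parts, of a partition $\mathcal P$ with $2\le|\mathcal P|\le K$. Then put $\kappa(d)=|\mathcal P|$, so that $f(d)=\mathcal P$. For all other inputs put $\kappa(d)=K$. Scale invariance is clear. Richness holds in each class because these two-valued inputs are Euclidean metrics.

In the first case $\mathcal P$ is optimal, since all its internal distances are as small as possible. In the second case, every $K$-partition pays for $n-K\le2$ distinct pairs, one for each point that is not a center. Single linkage takes the $n-K$ shortest pairs. At most two edges always form a union of disjoint stars, so it pays for exactly those pairs. Finally, when $K=n-1$, the centroid cost is half the squared length of the one merged pair, which single linkage minimizes. $\square$

This procedure is of no practical use, since on almost all inputs it merges only one or two pairs. The next section shows that its cap cannot be lowered for $k$-median or $k$-means.

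## 4 Inadmissibility

**Theorem 4.1.** *Let $n\ge5$ and $1\le p<\infty$. No procedure on $n$-point metrics with cap $n-3$ satisfies Axioms 2.1 and 2.3 and is $(1+1/13000)$-approximate for $\mathrm{cost}_p$. For $p=2$ this holds even on the class of Euclidean metrics.*

**Theorem 4.2.** *Let $n\ge4$. No procedure on $n$-point Euclidean metrics with cap $n-2$ satisfies Axioms 2.1 and 2.3 and is optimal for the centroid cost.*

**Theorem 4.3.** *Let $K\ge2$, $n\ge3K+2$, $1\le p\le\infty$ and $1\le\rho<\infty$. No procedure on $n$-point dissimilarities with cap $K$ satisfies Axiom 2.3 and is $\rho$-approximate for $\mathrm{cost}_p$. For $p=\infty$ and $\rho<2^{1/(2K+2)}$ this holds even on the class of metrics.*

In each case we construct a trap and apply Lemma 2.5.

### 4.1 Proof of Theorem 4.1

Assume first that $n=2m+2$ with $m\ge2$, so $I=\{2,\dots,2m-1\}$. The points form pairs $G_j=\{a_j,b_j\}$ for $1\le j\le m$ and a last pair $H=G_{m+1}$, the *hub*. The pairs approach the hub geometrically. With all switches off, the optimum detaches $G_1$ as $k$ grows, then splits $G_1$, then detaches $G_2$, and so on.

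**The instances.** Let $q=1.005$ and $\eta=0.001$. Given $S\subseteq I$, put $t_j=|S\cap\{2j,2j+1\}|$. Put $\varepsilon_k=-1$ if $k\in S$ and $\varepsilon_k=1$ otherwise. Define $1=\gamma_1>s_1>\gamma_2>\dots>\gamma_m>s_m$ by

$$\frac{\gamma_j}{s_j}=1.1\,q^{\,t_j+3t_{j-1}},\qquad \frac{s_j}{\gamma_{j+1}}=1.12\,q^{-t_j}.\tag{1}$$

All these ratios lie in $[1.1,1.15]$. Put $\sigma=s_m/10$ and $h_j=(\gamma_j+s_j)/2$ for $j\le m$. For $j<m$ put

$$y_j=(1+\varepsilon_{2j}\eta)\,\frac{s_j+\gamma_{j+1}}2,\qquad z_j=(1+\varepsilon_{2j+1}\eta)\,\gamma_{j+1}.$$

Define $D_S$ by the following table.

| Pair | $D_S$ |
|---|---|
| $a_jb_j$, for $j\le m$ | $s_j$ |
| $a_ja_{j+1}$ and $b_ja_{j+1}$, for $j<m$ | $y_j$ |
| $b_jb_{j+1}$, for $j<m$ | $z_j$ |
| any other pair joining $G_j$ to $G_l$, for $j<l\le m+1$ | $h_j$ |
| the two points of $H$ | $\sigma$ |

Let $d_S=D_S^{1/p}$, so that a point $x$ with center $c$ pays $D_S(x,c)$.

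For $1\le g<m$ let $T_g=G_{g+1}\cup\dots\cup G_{m+1}$. The partition $\mathcal P_{2g}$ consists of $G_g$, $T_g$ and singletons. The partition $\mathcal P_{2g+1}$ consists of $T_g$ and singletons.

**Claim 4.4.** *For $j<m$ we have $h_j>s_j>y_j>z_j>h_{j+1}$, and consecutive terms differ by at least $0.04\gamma_{j+1}$. Moreover $h_j\le1.24\gamma_{j+1}$, $y_j\ge1.048\gamma_{j+1}$ and $h_{j+1}\ge0.93\gamma_{j+1}$.*

**Claim 4.5.** *$D_S$ is a metric, and hence so is $d_S$. The metric $\sqrt{D_S}$ is Euclidean.*

**Claim 4.6.** *The family satisfies (T3).*

It remains to prove (T1) and (T2). Fix $S$ and $k\in\{2g,2g+1\}$. Write $D=D_S$ and $T=T_g$, and rescale so that $\gamma_{g+1}=1$.

**Prices.** Let $\lambda=h_g$ if $k=2g$, and $\lambda=y_g$ if $k=2g+1$. Give each point a price

$$\alpha(x)=\begin{cases}\lambda&\text{if }\{x\}\in\mathcal P_k,\\ (\lambda+s_g)/2&\text{if }k=2g\text{ and }x\in G_g,\\ h_j&\text{if }x\in G_j,\ g<j\le m,\\ (\lambda+\sigma)/2&\text{if }x\in H.\end{cases}$$

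The *profit* of a set $C$ with center $c\in C$ is $\pi(C,c)=\sum_{x\in C}(\alpha(x)-D(x,c))$. Let $\pi(C)=\max_{c\in C}\pi(C,c)$. Every partition $\mathcal Q$ satisfies

$$\mathrm{cost}_p(\mathcal Q)=\sum_x\alpha(x)-\sum_{C\in\mathcal Q}\pi(C).\tag{2}$$

**Claim 4.7.**

*(a) Each part of $\mathcal P_k$ has profit $\lambda$. For $T$ this is attained by a center in $H$.*

*(b) If $k\notin S$, then $\pi(C)\le\lambda$ for every nonempty $C$. Moreover $\pi(C)\le\lambda-\eta$ unless $C\in\mathcal P_k$ or $H\subseteq C\subseteq T$.*

By (a),

$$\mathrm{cost}_p(\mathcal P_k)\le s_g+\sum_{j=g+1}^m(\gamma_j+s_j)+\sigma\le1.15+\sum_{i\ge0}1.1^{-i}+0.1<13.\tag{3}$$

**Switch off.** Let $k\notin S$ and let $\mathcal Q\neq\mathcal P_k$ have $k$ parts. If all its parts were among the exceptions in (b), the part containing $H$ would have to cover $T$, and $\mathcal Q$ would equal $\mathcal P_k$. So some part has profit at most $\lambda-\eta$. By (2), $\mathrm{cost}_p(\mathcal Q)\ge\mathrm{cost}_p(\mathcal P_k)+\eta$. With (3), this gives (T1) for $\rho=1+\eta/13$.

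**Switch on.** Let $k\in S$. We move $G_{g+1}$ out of $T$, where it pays $2h_{g+1}=1+s_{g+1}$.

- If $k=2g$, join it to $G_g$ and use the center $a_{g+1}$. The cost changes by at most $2y_g-s_g-1=-\eta(s_g+1)$.
- If $k=2g+1$, join it to $\{b_g\}$ and use the center $b_{g+1}$. The cost changes by at most $z_g-1=-\eta$.

In both cases we obtain a $k$-partition $\mathcal Q_k$ that is cheaper than $\mathcal P_k$ by at least $\eta$. With (3), this gives (T2).

**Odd $n$.** For $n=2m+1$, use the same construction with $S\subseteq\{3,\dots,2m-1\}$ and delete $a_1$. For $k\ge3$, both $\mathcal P_k$ and $\mathcal Q_k$ have $\{a_1\}$ as a part. Adding this singleton back to any partition preserves its cost. So (T1)–(T3) carry over with every level lowered by one, which gives a trap for the levels $2,\dots,n-3$. $\square$

### 4.2 Proof of Theorem 4.2

For a function $w$ on pairs let $\Phi_w(C)=|C|^{-1}\sum_{\{x,y\}\subseteq C}w(x,y)$, and extend $\Phi_w$ additively to partitions. Number the points $1,\dots,n$. *Row $i$* consists of the pairs $(i,j)$ with $j>i$.

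Let $V_i=\{i,\dots,n\}$ and $I=\{2,\dots,n-2\}$. For $k\in I$, let $\mathcal P_k$ consist of $V_k$ and singletons, so that it separates exactly the rows before $k$. Let $\mathcal Q_k$ consist of $\{k-1,k\}$, $V_{k+1}$ and singletons.

**A tie at every level.** Put $g_i=(2n)^{n-i}$ and $W_i=g_i+\dots+g_{n-1}$, with $W_n=0$. Then $g_i\le W_i<2g_i$ for $i<n$. Define $v$ so that row $i$ sums to $(n-i+1)g_i+W_{i+1}$, as follows.

- In rows $n-2$ and $n-1$, the entries of the row are equal.
- In row $i\le n-3$, put $v(i,i+1)=2g_{i+1}$ and make the other entries equal.

The sum of row $i$ equals $|V_i|W_i-|V_{i+1}|W_{i+1}$. Telescoping gives $\Phi_v(V_i)=W_i$.

For $i\le n-3$, the other entries of row $i$ equal

$$\frac{(n-i+1)g_i+W_{i+1}-2g_{i+1}}{n-i-1}\in(g_i,2g_i).$$

The entries of row $n-2$ equal $(3g_{n-2}+g_{n-1})/2\in(g_{n-2},2g_{n-2})$, and $v(n-1,n)=2g_{n-1}$. Hence every entry of a row strictly exceeds every entry of the next row.

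For $k\in I$ we have $\Phi_v(\mathcal Q_k)=g_k+W_{k+1}=W_k=\Phi_v(\mathcal P_k)$. Any other $k$-partition has, inside one of its parts, a pair other than $(k-1,k)$ from a row before $k$. That pair has $v>g_{k-1}$, so the partition has value greater than $g_{k-1}/n=2g_k>W_k$. Thus $\mathcal P_k$ and $\mathcal Q_k$ are the only minimizers.

**Breaking the ties.** Given $S\subseteq I$, put $\varepsilon_k=-1$ for $k\in S$ and $\varepsilon_k=1$ otherwise. For $k\in I$ put

$$u_S(k-1,k)=\varepsilon_k,\qquad u_S(k-1,j)=-\frac{\varepsilon_k}{n-k}\quad(j>k),$$

and let $u_S$ vanish on the last two rows. Every row of $u_S$ sums to zero. So $w_S=(1+|S|)v+\delta u_S$ satisfies

$$\Phi_{w_S}(\mathcal Q_k)-\Phi_{w_S}(\mathcal P_k)=\delta\varepsilon_k/2.$$

For small enough $\delta>0$, two things hold for all $S$. First, the unique minimizer of $\Phi_{w_S}$ at level $k$ is $\mathcal P_k$ if $k\notin S$, and $\mathcal Q_k$ if $k\in S$. Second, if $S'$ is $S$ with one element added, then $w_{S'}-w_S=v+\delta(u_{S'}-u_S)$ strictly decreases from each row to the next.

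Now put $d_S^2=1+\theta w_S$ on distinct points. For small $\theta>0$ this is a small perturbation of a regular simplex, so it embeds in $\mathbb R^{n-1}$. The centroid cost of a $k$-partition $\mathcal Q$ is $(n-k)/2+\theta\Phi_{w_S}(\mathcal Q)$, which gives (T1) and (T2) with $\rho=1$. Finally,

$$d_{S'}^2/d_S^2=1+\theta(w_{S'}-w_S)+O(\theta^2)$$

decreases from each row to the next when $\theta$ is small. This gives (T3). $\square$

### 4.3 Proof of Theorem 4.3

Take triples $G_j=\{x_j,c_j,x_j'\}$ for $1\le j\le K$, a point $o$, and a nonempty set $Z$ of remaining points. Let $L>1$ and $h_j=L^{2(K+1-j)}$ for $0\le j\le K+1$. For $S\subseteq\{2,\dots,K\}$ define $d_S$ as follows.

| Pair | $d_S$ |
|---|---|
| $c_jx_j$, $c_jx_j'$, and $o$ with a point of $Z$ | $1$ |
| $o$ with a point of $G_j$ | $h_j$ |
| $x_{k-1}$ with a point of $G_k$, for $2\le k\le K$ | $h_k/L$ |
| $x_{k-1}x'_{k-1}$, for $k\in S$ | $1$ |
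| any other pair | $h_0$ |

Let $\mathcal P_k$ consist of $G_1,\dots,G_{k-1}$ and the set $V_k$ of all other points. Enlarging $S$ only shrinks distances inside triples, so (T3) holds with multiple $1$.

Call $\mathrm{cost}_\infty$ the *radius*. In $V_k$ the center $o$ gives radius $h_k$, and every other center gives $h_0$. So $\mathcal P_k$ has radius $h_k$.

If $k\in S$, move $G_k$ into the part $G_{k-1}$ and use the center $x_{k-1}$. The radius drops to at most $h_k/L$.

If $k\notin S$, consider a $k$-partition of radius at most $h_k$. Call two points adjacent if their distance is at most $h_k$. Each of $G_1,\dots,G_{k-2}$ is a connected component, so at most two parts cover $G_{k-1}\cup V_k$. The part containing $x'_{k-1}$ has center $x'_{k-1}$ or $c_{k-1}$, and therefore lies in $G_{k-1}$. The other part contains all of $V_k$. Its center serves both $Z$ and $G_k$, so it is $o$, which has no neighbor in $G_{k-1}$. The partition is therefore $\mathcal P_k$. All distances are integer powers of $L$, so every other $k$-partition has radius at least $Lh_k$.

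For $p=\infty$ we thus have a trap with any gap $\rho<L$. For $p<\infty$, a partition of radius $R$ has cost between $R^p$ and $nR^p$, so any $L>n\rho$ gives a trap with gap $\rho$. Finally, for $L=2^{1/(2K+2)}$ all distances lie in $[1,2]$, and every $d_S$ is a metric. $\square$

## References

[1] S. Ben-David and M. Ackerman. Measures of clustering quality: A working set of axioms for clustering. In *NIPS*, 2008.

[2] C. Bhattacharyya, R. Kannan, and A. Kumar. Algorithms for finding $k$ in $k$-means. arXiv:2012.04388, 2020.

[3] V. Cohen-Addad, V. Kanade, and F. Mallmann-Trenn. Clustering redemption—beyond the impossibility of Kleinberg's axioms. In *NeurIPS*, 2018.

[4] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[5] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), 2001.

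[6] J. Kleinberg. An impossibility theorem for clustering. In *NIPS*, 2002.

[7] M. A. Kłopotek. Wide gaps and clustering axioms. arXiv:2308.03464, 2023.

[8] D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

[9] V. Roth, J. Laub, M. Kawanabe, and J. M. Buhmann. Optimal cluster preserving embedding of nonmetric proximity data. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(12), 2003.

[10] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 44(3), 1938.

[11] F. Strazzeri and R. J. Sánchez-García. Possibility results for graph clustering: A novel consistency axiom. arXiv:1806.06142, 2018.

[12] R. B. Zadeh and S. Ben-David. A uniqueness theorem for clustering. In *UAI*, 2009.

## A Missing Proofs

*Proof of Claim 4.4.* Rescale so that $\gamma_{j+1}=1$. Then $s_j\in[1.1,1.15]$, and

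$$h_j\le\frac{1.15^2+1.15}2<1.24,\qquad h_j-s_j=\frac{\gamma_j-s_j}2\ge0.055.$$

The number $y_j$ is within $0.0011$ of the midpoint of $1$ and $s_j$, and that midpoint is at least $0.05$ from both. The number $z_j$ is within $0.001$ of $1$. Finally, $h_{j+1}=(1+s_{j+1})/2\in[0.93,0.955]$. All the assertions follow. $\square$

*Proof of Claim 4.5.* Write $D=D_S$. By (1) and Claim 4.4, every distance from a point of $G_j$ with $j\le m$ is at least $0.8h_j$. Also $h_{j+1}\ge h_j/1.15^2\ge0.75h_j$ for $j<m$.

Let $x\in G_j$ and $y\in G_l$ with $j\le l$, and let $u$ be a third point. If $j=m+1$, then $D(x,y)=\sigma$ is the smallest distance, and the triangle inequality holds. Otherwise $D(x,y)\le h_j$, and we may assume $D(x,u)<h_j$. Then $u$ lies in $G_j\cup G_{j+1}$ and outside $H$, so $D(x,u)+D(u,y)\ge0.8h_j+0.6h_j>h_j$. Hence $D$ is a metric.

By Schoenberg's criterion [10] (see also [4]), $\sqrt D$ is Euclidean if and only if $\sum_{x,y}\xi_x\xi_yD(x,y)\le0$ whenever $\sum_x\xi_x=0$. Let $U$ be the ultrametric obtained from $D$ by raising each of $s_j,y_j,z_j$ to $h_j$, and let $\mathcal B_t$ be the set of classes of the equivalence relation $U\le t$. A point of $G_j$ with $j\le m$ is a class by itself for $t<h_j$. Therefore

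$$-\sum_{x,y}\xi_x\xi_yU(x,y)=\int_0^\infty\sum_{B\in\mathcal B_t}\Big(\sum_{x\in B}\xi_x\Big)^2dt\ \ge\ \sum_{j\le m}h_j\sum_{x\in G_j}\xi_x^2.$$

The symmetric matrix $U-D$ is nonnegative, and its rows indexed by $H$ vanish. A row indexed by a point of $G_j$ has at most four nonzero entries. At most two involve $G_{j-1}$, and each of these is at most $0.2h_{j-1}\le0.27h_j$. The others are at most $0.2h_j$. The row therefore sums to less than $h_j$. Using $|\xi_x\xi_y|\le(\xi_x^2+\xi_y^2)/2$, we get

$$\Big|\sum_{x,y}\xi_x\xi_y(U-D)(x,y)\Big|\le\sum_{j\le m}h_j\sum_{x\in G_j}\xi_x^2.$$

The two displays together verify the criterion. $\square$

*Proof of Claim 4.6.* Let $R_j$ be the set of pairs joining $G_j$ to some $G_l$ with $l>j$. Arrange all pairs in the sequence of layers

$$R_1,\ \{G_1\},\ R_2,\ \{G_2\},\ \dots,\ R_m,\ \{G_m\},\ \{H\}.$$

Each $\mathcal P_k$ separates exactly the first $k-1$ layers. Let $S'$ be $S$ with $2g$ or $2g+1$ added. It suffices to show that the ratio $r=D_{S'}/D_S$ never increases from a pair in one layer to a pair in a later layer.

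Rescale $D_{S'}$ so that $s_g$ is unchanged. By (1), the numbers $\gamma_j$ for $j\le g+1$ and $s_j$ for $j<g$ are multiplied by $q$. The numbers $s_j$ for $j>g$, $\gamma_j$ for $j>g+1$, and $\sigma$ are multiplied by $q^{-2}$. We go through the layers in order.

- Before $R_g$ we have $r=q$.
- On $R_g$ we have $1\le r\le q$. This is clear for $h_g$. Apart from the change of sign, $z_g$ is multiplied by $q$, and $y_g$ by $(s_g+q\gamma_{g+1})/(s_g+\gamma_{g+1})\in[1+0.005/2.15,\,q]$. The change of sign multiplies one of the two by $(1-\eta)/(1+\eta)$. The product is still at least $1$, since $1+0.005/2.15>1.0023>(1+\eta)/(1-\eta)$.
- On $G_g$ we have $r=1$.
- On $R_{g+1}$ we have $q^{-2}\le r\le1$. The values $y_{g+1}$ and $z_{g+1}$, if present, are multiplied by $q^{-2}$. The value $h_{g+1}$ is multiplied by $(q\gamma_{g+1}+q^{-2}s_{g+1})/(\gamma_{g+1}+s_{g+1})$. This is at most $1$ because $1.15(q-1)<0.006<1-q^{-2}$.
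- After $R_{g+1}$ we have $r=q^{-2}$. $\square$

*Proof of Claim 4.7.* Call $\alpha(x)-D(x,c)$ the *contribution* of $x$. We use Claim 4.4 throughout. In particular $1.048\le\lambda\le1.24$, and a hub point has price at most $0.67<h_{g+1}$. There are three cases for the center $c$.

*Case 1: $c\notin T$.* A point of $T$ contributes at most $h_{g+1}-z_g\le-0.04$. Now let $x\notin T$ with $x\ne c$.

- If $k=2g+1$, then $x$ contributes at most $y_g-s_g\le-0.04$.
- If $k=2g$ and $\{x,c\}\ne G_g$, then $x$ contributes at most $h_g-z_{g-1}\le-0.04$.
- If $k=2g$ and $\{x,c\}=G_g$, then $x$ contributes $(\lambda-s_g)/2\ge0.02$, while $c$ contributes $(\lambda+s_g)/2$.

So $\pi(C,c)=\lambda$ when $C$ is the part of $\mathcal P_k$ containing $c$, and $\pi(C,c)\le\lambda-0.02$ otherwise.

*Case 2: $c\in G_{g+1}$.* The two points of $G_{g+1}$ contribute positive amounts with sum $2h_{g+1}-s_{g+1}=1$. Points outside $G_g\cup G_{g+1}$ contribute negatively. So $\pi(C,c)\le1<\lambda$ whenever $C\subseteq T$, for every $S$. For arbitrary $C$ and $k\notin S$, summing the positive contributions gives the following upper bounds on $\pi(C,c)$.

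| | $c=a_{g+1}$ | $c=b_{g+1}$ |
|---|---|---|
| $k=2g$ | $\lambda+s_g-2y_g+1=\lambda-\eta(s_g+1)$ | $(\lambda+s_g)/2-z_g+1\le\lambda-0.02+\eta$ |
| $k=2g+1$ | $1$ | $\lambda-z_g+1=\lambda-\eta$ |

Each bound is at most $\lambda-\eta$. This is the only place where $k\notin S$ is used.

*Case 3: $c\in G_j$ with $j\ge g+2$.* A point of $G_i$ with $i\le g$ is at distance $h_i$ from $c$ and contributes at most $-0.02$. It suffices to show that $C\cap T$ contributes at most $\lambda$, and at most $\lambda-0.02$ unless $H\subseteq C$.

If $c\in H$, the points of $T\setminus H$ contribute zero. The hub contributes exactly $\lambda$ if $H\subseteq C$, and at most $0.67$ otherwise.

If $j\le m$, the only positive contributions in $T\setminus H$ come from $G_{j-1}\cup G_j$. Let $B$ be their sum. For $c=a_j$ and $c=b_j$, respectively,

$$B=\gamma_j+2(h_{j-1}-y_{j-1})\le\gamma_{j-1}+\eta(s_{j-1}+\gamma_j),$$

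$$B=\gamma_j+h_{j-1}-z_{j-1}\le h_{j-1}+\eta\gamma_j.$$

In both cases $B\le1.002\gamma_{j-1}$. Consequently

$$B\le1.002\le\lambda-0.04\qquad\text{and}\qquad B\le1.33\gamma_j\le\gamma_j+0.9s_j\le2h_j-\sigma.$$

If $C$ contains $\ell$ hub points, then $C\cap T$ contributes at most $B+\ell\big((\lambda+\sigma)/2-h_j\big)$. This is at most $\lambda-0.04$ for $\ell=0$ and at most $\lambda$ for $\ell=2$. It is affine in $\ell$, so it is at most $\lambda-0.02$ for $\ell=1$.

The three cases prove (b). They also show, for every $S$, that each part of $\mathcal P_k$ has profit exactly $\lambda$, and that a hub center attains this for $T$. This proves (a). $\square$
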